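# Optimal Two-Regime Tail Bounds for Non-Smooth Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under sub-Weibull or polynomially tailed noise, the error of Stochastic Mirror Descent on a convex Lipschitz objective is bounded by a sub-Gaussian term plus a heavy-tailed term. These bounds, due to Eldowa and Paudice, need no bound on the diameter and hold for all noise scales and confidence levels at once. We determine how far any algorithm can improve bounds of this form. For every algorithm, a single integer $k$ yields lower bounds across noise classes and confidence levels. Mirror descent with a top-$k$ filter attains them up to constants, with either the average or the last iterate. Among algorithms that keep the usual finite-variance rate, plain mirror descent is therefore optimal for sub-Weibull noise, and the exponent of $1/\delta$ for polynomial tails can be lowered only by a constant factor. Among all algorithms, the sub-Gaussian regime under $p>2$ moments extends to $\log(1/\delta)\asymp T^{(p-2)/(2p-2)}\log T$ and no further.

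## 1 Introduction

*Stochastic Mirror Descent* (SMD), which includes *Stochastic Gradient Descent* (SGD), is the standard method for minimizing a convex function from noisy subgradients. Its analysis asks little of the user: for any step size, the expected error bound holds whatever the variance of the noise and the distance to the solution.

Eldowa and Paudice (2024) proved tail bounds with the same feature. Let $B$ be the initial Bregman divergence to a minimizer, $G$ the Lipschitz constant, and $\phi$ the scale of the noise. After $T$ steps of size $\eta$, the error of the average iterate is, with probability $1-\delta$, at most of order

$$
\frac{B}{\eta T}+\eta G^2+\eta\phi^2\log\frac e\delta+\frac{\eta\phi^2}{T}\cdot
\begin{cases}\log^{2\theta}(eT/\delta)&\text{for sub-Weibull noise with parameter }\theta,\\ (T/\delta)^{2/p}&\text{for noise with }p>4\text{ moments.}\end{cases}
\tag{1}
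$$

They call this a *two-regime* bound, because the last term matters only when the confidence is high relative to the horizon. Truncating the gradients removes that term, but the truncation level must be tuned. This leaves open whether the second regime is a weakness of SMD or a cost borne by every method with a guarantee of this form.

We answer this question up to constant factors. Our lower bound (Section 4) associates an integer $k$ with each algorithm. The heavy-tailed term of the algorithm is then at least the one in (1), multiplied by $k^2$ and evaluated at $(T/k,\delta^{1/k})$ in place of $(T,\delta)$ inside the braces. The same $k$ applies to all noise classes, from sub-exponential to infinite variance. Hence the performance of an algorithm on one class restricts its tail on all the others.

We then attain this bound for every $k$, in any norm and on unbounded domains, with the average iterate (Section 5) and the last iterate (Section 6) of a filtered version of SMD. The case $k=1$ is plain SMD. Together, these results show in what sense (1) is optimal and locate the end of the sub-Gaussian regime for the best possible algorithm.

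## 2 Related Works

For *plain SMD*, diameter-free tail bounds under sub-Gaussian noise were obtained by Liu et al. (2023). Two-regime bounds appear in Lou et al. (2022) for least squares and in Eldowa and Paudice (2024) for our setting. Liu and Zhou (2024) treat the last iterate, including under sub-Weibull noise. On the negative side, Fatkhullin et al. (2025) prove a polynomial dependence on $1/\delta$ for $p<2$ when the output is a fixed linear combination of the gradients. Suvorikova et al. (2026) show that the contribution of one outlier is sharp for averaged SGD on a quadratic. Neither lower bound covers nonlinear processing of the gradients.

For *tuned methods*, clipping gives sub-Gaussian behavior under finite variance (Gorbunov et al., 2020; Nguyen et al., 2023). Carmon and Hinder (2024) identify the minimax quantile when the parameters are known. At a fixed confidence level, they also prove lower bounds for unknown distance and gradient scale by hiding large gradients in a rare event. Our instances are of the same one-dimensional kind, but we compare different confidence levels and noise classes.

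The closest lower bound comes from *mean estimation*. Devroye et al. (2016) compare two Poisson laws to show that, with unknown variance, no estimator is sub-Gaussian at all confidence levels. They also show that a bound on the ratio between a higher moment and the variance restores a range of $\log(1/\delta)$ linear in the sample size. Our classes impose no such ratio. We borrow their change of measure, and apply it at the first rate of outliers to which the given algorithm reacts.

The *filter* in our upper bounds, and the dyadic count of what it discards, are due to van Erven et al. (2021), who studied adversarial outliers on bounded domains. We show that its tail behavior is optimal for stochastic problems.

## 3 Problem Setting

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. The objective $f:\mathcal X\to\mathbb R$ is convex and attains its minimum $f^*$ at $x^*$. A query $x_t$ returns $\hat g_t=g_t-\xi_t$ with $g_t\in\partial f(x_t)$. Both $x_t$ and $g_t$ are predictable for a filtration $(\mathcal F_t)$, while $\xi_t$ is adapted. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and assume $\mathbb E_t\xi_t=0$.

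**Assumption 1.** The regularizer $\psi$ is closed, $1$-strongly convex for $\|\cdot\|$, finite on $\mathcal X$, and differentiable on $\operatorname{int}\operatorname{dom}\psi$. Either this interior contains $\mathcal X$, or $\|\nabla\psi\|_*$ diverges at its boundary. The initial point $x_1$ lies in $\mathcal X\cap\operatorname{int}\operatorname{dom}\psi$.

**Assumption 2.** The function $f$ is $G$-Lipschitz, and $\|g_t\|_*\le G$.

Let $B_\psi(x,z)=\psi(x)-\psi(z)-\langle\nabla\psi(z),x-z\rangle$ and $B=B_\psi(x^*,x_1)$.

To treat all noise models together, call $h$ a *shape* if it is a convex increasing bijection of $[0,\infty)$ and, for some $\kappa\ge1$,

$$h(y+s)\le\kappa e^{s}h(y)\quad\text{for }y\ge1/3,\ s\ge0,\tag{2}$$

$$h(u)^2e^{-u}\le\kappa\bigl(1+h(y)^2e^{-y}\bigr)\quad\text{for }0\le u\le y.\tag{3}$$

**Assumption 3.** The noise is of *type* $(h,\phi)$, meaning that $\mathbb E_t\exp\bigl(h^{-1}(\|\xi_t\|_*/\phi)\bigr)\le2$ for every $t$.

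There are two main examples.

- The shape $\omega_\theta(y)=y^\theta$, with $\theta\ge1$, gives sub-Weibull noise. Conditions (2) and (3) hold because $(1+3s)^\theta e^{-s}$ and $u^{2\theta}e^{-u}$ are bounded.
- The shape $\pi_p(y)=e^{y/p}-1$, with $p>1$, gives $\mathbb E_t(1+\|\xi_t\|_*/\phi)^p\le2$. This is equivalent to $\mathbb E_t\|\xi_t\|_*^p\le\phi^p$ up to a factor $2^{1/p}-1$ in $\phi$. Condition (2) holds because $\pi_p(y)\asymp e^{y/p}$ for $y\ge1/3$. Condition (3) holds because $\pi_p(u)^2e^{-u}$ is bounded if $p\ge2$ and increasing if $p\le2$.

An *algorithm* is any randomized procedure that receives $(T,\eta,\mathcal X,\psi,x_1)$, makes $T$ arbitrary queries, and outputs $\hat x\in\mathcal X$. It *has guarantee $(K,H)$ at $(h,\delta)$* if, for all $G,\phi>0$ and every instance satisfying Assumptions 1–3, with probability at least $1-\delta$,

$$f(\hat x)-f^*\le\frac{B}{\eta T}+\eta\bigl(KG^2+H\phi^2\bigr).\tag{4}$$

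A constant in front of $B$ can be moved into $K$ and $H$ by rescaling $\eta$, so (1) has this form.

Our results are expressed through the following quantities, defined for integers $k\ge1$:

$$y_k=\log\Bigl(e+\frac Tk\Bigr)+\frac{\log(1/\delta)}k,\qquad H_k(h,\delta)=\log\frac e\delta+\frac{k^2}{T}\,h(y_k)^2 .$$

In the two examples,

$$
H_k(\omega_\theta,\delta)=\log\frac e\delta+\frac{k^2}T\log^{2\theta}\frac{e+T/k}{\delta^{1/k}},\qquad
H_k(\pi_p,\delta)\asymp\log\frac e\delta+\frac{k^2}T\Bigl(\frac{e+T/k}{\delta^{1/k}}\Bigr)^{2/p}.\tag{5}
$$

Thus (1) corresponds to $k=1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $h$ and may change between lines.

## 4 Lower Bound Analysis

All our hard instances have $\mathcal X=\mathbb R$, $\psi(x)=x^2/2$, $x_1=0$, and additive i.i.d. noise. Given $\mu>0$, set $D=\eta T\mu/4$. Let $F_\mu$ be the continuous piecewise linear function with $F_\mu(0)=0$ and slopes $-\mu$, $2\mu$, $4\mu$ on $(-\infty,0)$, $(0,D)$, $(D,\infty)$. For a law $P$ with mean $m\in[0,\mu]\cup\{3\mu\}$, define the instance $I(\mu,P)$ by

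$$f(x)=F_\mu(x)-mx,\qquad \hat g_t=F_\mu'(x_t)-\zeta_t,\qquad \zeta_t\overset{\text{i.i.d.}}\sim P,$$

where $F'_\mu$ is the right derivative. The noise is $\xi_t=\zeta_t-m$, and $G=4\mu$.

For fixed $\mu$, the event $E_\mu=\{\hat x\ge D/2\}$ is determined by $\zeta_1,\dots,\zeta_T$ and the internal randomness of the algorithm, through a rule that does not depend on $P$. Write $\mathbb P_P$ for the law of these variables. We say that the algorithm *errs* if $m\le\mu$ and $E_\mu$ occurs, or if $m=3\mu$ and $E_\mu$ fails. Proofs omitted from this section are in Appendix A.

**Lemma 1.** *On $I(\mu,P)$, the following hold.*

*(i) $B/(\eta T)\le\eta T\mu^2/32$, and $B=0$ if $m\le\mu$. Whenever the algorithm errs, $f(\hat x)-f^*\ge\eta T\mu^2/8$.*

*(ii) Suppose that the noise is of type $(h,\phi)$ and the algorithm errs with probability greater than $\delta$. Then any guarantee $(K,H)$ at $(h,\delta)$ with $K\le T/256$ satisfies $H\ge T\mu^2/(32\phi^2)$.*

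The next lemma says that an algorithm that reacts to frequent outliers must sometimes react to rare ones.

**Lemma 2.** *Let $P,Q$ be laws, $J$ a Borel set, and $a\in(0,1]$. Suppose that, as measures, $P\ge aQ$ on $J$ and $P\ge Q$ outside $J$. If $\mathbb P_Q(E_\mu)\ge1/2$, then $\mathbb P_P(E_\mu)\ge\frac12a^{2TQ(J)}$.*

Bernoulli noise belongs to every class, at a suitable scale. This is what lets one integer serve for all shapes.

**Lemma 3.** *For $r\in(0,1]$, let $u_r=\log(1+1/(2r))$. Centered $\mathrm{Ber}(r)$ noise is of type $(h,\kappa/h(u_r))$.*

**Theorem 1.** *Fix $T$, $\eta$, and an algorithm. There is an integer $k\in[1,4T]$ such that, for every shape $h$ and every $\delta\in(0,0.01]$, any guarantee $(K,H)$ of the algorithm at $(h,\delta)$ with $K\le T/256$ satisfies*

$$H\ge c\,H_k(h,\delta).$$

*Proof.* For $1\le j\le T$, put $\mu_j=j/(3T)$. Say that the algorithm *reacts at $j$* if $\mathbb P_{\mathrm{Ber}(j/T)}(E_{\mu_j})\ge1/2$.

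The instance $I(\mu_T,\mathrm{Ber}(1))$ is noiseless. If the algorithm does not react at $T$, then Lemma 1(ii) with $\phi\to0$ excludes every guarantee with $K\le T/256$, and there is nothing to prove. Otherwise, let $j$ be the smallest index at which it reacts, and set $k=4j$. This choice involves neither $h$ nor $\delta$.

Now fix $h$, $\delta$, and a guarantee $(K,H)$. We find an instance $I(\mu,\mathrm{Ber}(r))$ on which the algorithm errs with probability greater than $\delta$.

- If $\delta^{1/k}\le1/3$, take $\mu=\mu_j$ and $r=(j/T)\delta^{1/k}\le\mu$. Lemma 2 with $Q=\mathrm{Ber}(j/T)$, $J=\{1\}$, and $a=\delta^{1/k}$ shows that the algorithm errs with probability at least $\sqrt\delta/2>\delta$.
- If $\delta^{1/k}>1/3$, then $j\ge2$, because $\delta<3^{-4}$. Take $\mu=\mu_{j-1}$ and $r=(j-1)/T=3\mu$. By the minimality of $j$, the algorithm errs with probability greater than $1/2$.

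In both cases, $\mu\ge k/(24T)$ and $r\le3(j/T)\delta^{1/k}$. Therefore

$$e^{y_k}=\Bigl(e+\frac T{4j}\Bigr)\delta^{-1/k}\le\frac{3T}j\,\delta^{-1/k}\le\frac9r\le18e^{u_r}.$$

Since $u_r\ge\log(3/2)>1/3$, condition (2) gives $h(y_k)\le18\kappa h(u_r)$. Lemmas 1(ii) and 3 then yield

$$H\ge\frac{T\mu^2h(u_r)^2}{32\kappa^2}\ge c\,\frac{k^2}Th(y_k)^2.$$

The sub-Gaussian term follows from a standard argument. Convexity gives $h^{-1}(z)\le1+z/h(1)$. By dominated convergence, standard normal noise is thus of type $(h,\phi_h)$ for some finite $\phi_h$. Take $P=N(0,1)$ and $Q=N(3\mu,1)$ with $9T\mu^2=\log(1/\delta)$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives

$$\mathbb P_P(E_\mu)+\mathbb P_Q(E_\mu^c)\ge\tfrac12\exp\bigl(-T\,\mathrm{KL}(P\|Q)\bigr)=\tfrac12\sqrt\delta>2\delta.$$

So Lemma 1(ii) applies to one of the two instances, and $H\ge\log(1/\delta)/(288\phi_h^2)$. Averaging the two lower bounds on $H$ completes the proof. ∎

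Any single guarantee bounds $k$ from above, and so constrains all the others. The most natural one to require is the usual rate under finite variance, which corresponds to the shape $\pi_2$.

**Corollary 1.** *Suppose that an algorithm has guarantee $(A,A)$ at $(\pi_2,0.01)$, where $1\le A\le T/256$. Let $(K,H)$ be one of its guarantees at $(h,\delta)$, with $K\le T/256$ and $\delta\le0.01$.*

*(i) If $h=\omega_\theta$, then*
$$H\ge c\Bigl(\log\frac e\delta+A^{2-2\theta}\,\frac{\log^{2\theta}(eT/\delta)}T\Bigr).$$

*(ii) If $h=\pi_p$, then, for an absolute constant $c_0>0$,*
$$H\ge c\Bigl(\log\frac e\delta+T^{2/p-1}\,\delta^{-c_0/(pA)}\Bigr).$$

For constant $A$, part (i) matches both noise terms of (1). Part (ii) leaves room only to lower the exponent of $1/\delta$ by a constant factor. Section 5 shows that this can be done.

The laws used so far depend on $T$ and $\delta$, and their scale is unknown to the algorithm. The next result needs neither feature. It applies to any given noise law of finite variance, even if the algorithm was designed for that law and for a given $\delta$. We require only that the classical bound

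$$\mathbb E f(\hat x)-f^*\le\frac B{\eta T}+A\eta(G^2+\sigma^2)\tag{6}$$

hold for all $G,\sigma$ and all instances with $\mathbb E_t\|\xi_t\|_*^2\le\sigma^2$. The average iterate of plain SMD satisfies (6) with $A=1$.

**Theorem 2.** *Suppose that an algorithm satisfies (6) with $A\ge1$, and that $j=\lceil2000A\rceil\le T$. Let $P$ be a centered law with variance $\sigma^2\in(0,\infty)$. Let $M\ge\sigma\sqrt{T/j}$ satisfy $r=P([M,2M])>0$. Then there is an instance with i.i.d. noise of law $P$, $B=0$, and $G\le3jM/T$, on which*

$$\mathbb P\Bigl(f(\hat x)-f^*\ge\frac{\eta j^2M^2}{72T}\Bigr)\ge\frac12\Bigl(\frac{rT}{2j}\Bigr)^{4j}.$$

**Corollary 2.** *Take the algorithm and $j$ as in Theorem 2, and let $\delta\in(0,1)$. Consider either of the following symmetric noise laws.*

*(i) Weibull: $\mathbb P(|\zeta|>x)=\exp(-x^{1/\theta})$. Set $V=\log^{2\theta}(T/\delta)/T$.*

*(ii) Pareto: $\mathbb P(|\zeta|>x)=x^{-p}$ for $x\ge1$, with $p>2$. Set $V=T^{2/p-1}\delta^{-1/(2pj)}$.*

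*If $V\ge C$, then on some instance with this noise, $B=0$, and $G^2\le CV/T$, the error is at least $c\eta V$ with probability greater than $\delta$. Here $c,C$ depend on $A$ and on $\theta$ or $p$.*

These instances start at the minimizer. The heavy-tailed term therefore cannot be traded for a larger coefficient of $B$, however that coefficient depends on $\delta$.

## 5 Average Iterate Analysis

We attain the bound of Theorem 1 by combining SMD with the filter of van Erven et al. (2021), whose parameter is our $k-1$.

> **Algorithm 1: Filtered SMD.**
> **Input:** an integer $k\ge1$, step sizes $(\eta_t)$, and $x_1$.
> For $t=1,\dots,T$:
> 1. Query $x_t$ and receive $\hat g_t$.
> 2. If at least $k$ indices $s\le t$ satisfy $\|\hat g_s\|_*\ge\|\hat g_t\|_*/2$, set $\tilde g_t=\hat g_t$. Otherwise, set $\tilde g_t=0$.
> 3. Set $x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta_t\langle\tilde g_t,x\rangle+B_\psi(x,x_t)$.

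The algorithm uses none of $h,\phi,G,\delta$. For $k=1$ it keeps every gradient. The standard one-step inequality (see Eldowa and Paudice, 2024, Appendix A) holds pathwise for any update vector. For all $z\in\mathcal X$, it reads

$$B_\psi(z,x_{t+1})+\eta_t\bigl(f(x_t)-f(z)\bigr)\le B_\psi(z,x_t)+\eta_t\langle g_t-\tilde g_t,x_t-z\rangle+\frac{\eta_t^2}2\|\tilde g_t\|_*^2.\tag{7}$$

One lemma contains all the probabilistic work for this section and the next. Its proof is in Appendix B. Write

$$S=\Bigl(1+\frac{k^2}T\Bigr)G^2+H_k(h,\delta)\,\phi^2.$$

**Lemma 4.** *Suppose that Assumptions 2 and 3 hold, $k\le T$, and $\gamma>0$. Let $\Phi_1\ge0$ be deterministic, and let $(w_t)$ be predictable. Suppose that, for $t\le T$,*

$$\|w_t\|^2\le2\Phi_t,\qquad \Phi_{t+1}\le\Phi_t+\gamma\langle g_t-\tilde g_t,w_t\rangle+\frac{\gamma^2}2\|\tilde g_t\|_*^2.$$

*Then $\Phi_{T+1}\le2\Phi_1+C\gamma^2TS$ with probability at least $1-\delta$.*

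**Theorem 3.** *Under Assumptions 1–3, for every $k\ge1$ and $\delta\in(0,1)$, the average $\bar x_T=\frac1T\sum_{t\le T}x_t$ of Algorithm 1 with $\eta_t=2\eta$ satisfies, with probability at least $1-\delta$,*

$$f(\bar x_T)-f^*\le\frac B{\eta T}+C\eta\Bigl(\Bigl(1+\frac{k^2}T\Bigr)G^2+H_k(h,\delta)\phi^2\Bigr).$$

*Proof.* If $k>T$, the iterates stay at $x_1$. The error is then at most $G\sqrt{2B}\le B/(\eta T)+\eta TG^2/2$, which suffices. Otherwise, set $\gamma=2\eta$, $w_t=x_t-x^*$, and

$$\Phi_t=B_\psi(x^*,x_t)+\gamma\sum_{s<t}\bigl(f(x_s)-f^*\bigr).$$

Strong convexity and (7) verify the hypotheses of Lemma 4. By convexity, $f(\bar x_T)-f^*\le\Phi_{T+1}/(\gamma T)$, and the claim follows. ∎

Consequently, for any algorithm, one value of $k$ matches all its noise coefficients in Theorem 1 up to constants. If one of these coefficients is $O(1)$, then $k=O(\sqrt T)$, so the coefficient of $G^2$ is $O(1)$ as well.

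Three choices of $k$ are worth noting.

- For $k=1$, we recover (1), for every $p>1$.
- For fixed $k\ge2$, the factor $\delta^{-2/p}$ in (1) becomes $\delta^{-2/(pk)}$ at a constant cost. Moreover, $H_k(\pi_2,\delta)\le\log(e/\delta)+4k\delta^{-1/k}$ when $k\le T$. Integrating over $\delta$ gives (6) with $A=O(k)$. The order $1/A$ of the exponents in Corollaries 1(ii) and 2(ii) is therefore sharp.
- For $k=\lceil\log(e/\delta)\rceil\le T$ and $p\ge2$, the noise coefficient is $O(\log(e/\delta))$ at that particular $\delta$. The lower bound thus has to compare several guarantees.

We can now locate the end of the sub-Gaussian regime. Fix a constant $A$. Call an algorithm *sub-Gaussian up to $L$* for $h$ if it has guarantee $(A,A\log(e/\delta))$ at $(h,\delta)$ for all $\delta\in[e^{-L},0.01]$. Let $L^*$ be the supremum of such $L$ over all algorithms. Let $L_q^*$ be the supremum over algorithms that also have guarantee $(A,A)$ at $(\pi_q,0.01)$, that is, those that keep the usual rate when only $q$ moments exist. Put

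$$k_q=T^{(q-2)/(2q-2)}.$$

**Corollary 3.** *Let $A$ be sufficiently large in terms of $\theta,p,q$. The following hold as $T\to\infty$, with constants depending on these parameters and on $A$.*

*(i) For $h=\omega_\theta$ and $q\ge2$,*
$$L^*\asymp\Bigl(\frac T{\log^{2\theta-2}T}\Bigr)^{\theta/(2\theta-1)},\qquad L^*_q\asymp\bigl(Tk_q^{2\theta-2}\bigr)^{1/(2\theta-1)}.$$

*(ii) For $h=\pi_p$ and $2\le q<p$,*
$$L^*\asymp T^{(p-2)/(2p-2)}\log T,\qquad L^*_q\asymp k_q\log T.$$

The proof is in Appendix B. At $q=2$, the ranges are $T^{1/(2\theta-1)}$ and $\log T$, which are those given by (1). To extend them by more than a constant factor, an algorithm must give up the finite-variance rate. Under six moments, for example, the best range is $T^{2/5}\log T$. It falls to $T^{1/4}\log T$ if the usual rate must also hold under three moments, and to $\log T$ if it must hold under two.

## 6 Last Iterate Analysis

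Averaging is not needed to reach the lower bound. We use the linearly decaying steps and moving comparator of Zamani and Glineur (2025), which Liu and Zhou (2024) extended to SMD. With suitable weights, the resulting potential satisfies the recursion of Lemma 4.

**Theorem 4.** *Under Assumptions 1–3, for every $k\ge1$ and $\delta\in(0,1)$, Algorithm 1 with $\eta_t=8\eta\bigl(1-\frac t{T+1}\bigr)$ satisfies, with probability at least $1-\delta$,*

$$f(x_{T+1})-f^*\le\frac B{\eta T}+C\eta\Bigl(\Bigl(1+\frac{k^2}T\Bigr)G^2+H_k(h,\delta)\phi^2\Bigr).$$

The proof is in Appendix C. All the ranges in Corollary 3 are therefore attained by a last iterate.

For a given $k$, the horizon need not be known either. Restart from $x_1$ on epochs of length $n=1,2,4,\dots$, using the parameter $\eta_0/\sqrt n$, and report the output of the last completed epoch. After $T$ queries, that epoch has length greater than $T/4$. Theorems 3 and 4 then hold up to constants with $\eta=\eta_0/\sqrt T$. This remark concerns restarted methods. It does not settle the question of Eldowa and Paudice about the particular schedule $\eta_0/\sqrt t$.

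## A Proofs of Section 4

### A.1 Proof of Lemma 1

If $m\le\mu$, the minimizer is $0$ and $f(x)-f^*\ge\mu|x|$. If $m=3\mu$, the slopes are $-4\mu,-\mu,\mu$, so the minimizer is $D$ and $f(x)-f^*\ge\mu|x-D|$. Erring therefore costs at least $\mu D/2=\eta T\mu^2/8$. Also $B\le D^2/2$, which proves (i).

For (ii), note that $KG^2\le T\mu^2/16$. If $H\phi^2<T\mu^2/32$, the right side of (4) is strictly less than $\eta T\mu^2/8$. Then (4) fails whenever the algorithm errs, contradicting the guarantee. ∎

### A.2 Proof of Lemma 2

Let $N$ count the indices $t\le T$ with $\zeta_t\in J$. Comparing the product measures and applying Jensen's inequality gives

$$\mathbb P_P(E_\mu)\ge\mathbb E_Q\bigl[a^N\mathbf 1_{E_\mu}\bigr]\ge\mathbb P_Q(E_\mu)\,a^{\mathbb E_Q[N\mid E_\mu]}.$$

The claim follows since $\mathbb E_Q[N\mid E_\mu]\le2\mathbb E_QN=2TQ(J)$ and $a\le1$. ∎

### A.3 Proof of Lemma 3

Let $\phi=\kappa/h(u_r)$. With probability $r$, the noise has magnitude $1-r\le1$, and $h^{-1}(1/\phi)\le u_r$. Otherwise, it has magnitude $r$. By (2),

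$$h(u_r)\le\tfrac23\kappa e^{u_r}h\bigl(\log\tfrac32\bigr)\le\frac\kappa r\,h\bigl(\log\tfrac32\bigr),$$

so $h^{-1}(r/\phi)\le\log(3/2)$. The expectation in Assumption 3 is thus at most $re^{u_r}+\frac32(1-r)=2-r/2$. ∎

### A.4 Proof of Corollary 1

Take $k$ from Theorem 1. By (5), $H_k(\pi_2,0.01)$ is at least an absolute constant times $k$. Hence $k\le C_0A$ for an absolute constant $C_0$.

For (i), the inequality $(e+T/k)^k\ge e+T$ gives $ky_k\ge\frac12\log(eT/\delta)$. Therefore $k^2y_k^{2\theta}\ge ck^{2-2\theta}\log^{2\theta}(eT/\delta)$.

For (ii), we have $k^2\pi_p(y_k)^2\ge ck^2(T/k)^{2/p}\delta^{-2/(pk)}\ge cT^{2/p}\delta^{-2/(pk)}$.

In both cases, substitute $k\le C_0A$ and apply Theorem 1. ∎

### A.5 Proof of Theorem 2

Let $q=j/T$ and $J=[M,2M]$. Since $\sigma^2\le qM^2$, Chebyshev's inequality gives $r\le q$. Define

$$Q=(1-q)P+qP(\,\cdot\mid J),$$

and let $3\mu\in[qM,2qM]$ be its mean. The second moment of $Q$ is at most

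$$\sigma^2+4qM^2\le5qM^2\le45\mu^2/q,$$

and $G^2=16\mu^2\le16\mu^2/q$. By (6) and Lemma 1(i), the expected error on $I(\mu,Q)$ is at most

$$\eta T\mu^2\Bigl(\frac1{32}+\frac{61A}j\Bigr)\le\frac{\eta T\mu^2}{16}.$$

Markov's inequality now gives $\mathbb P_Q(E_\mu)\ge1/2$.

Outside $J$, we have $P\ge Q$. On $J$, we have $Q=(1-q+q/r)P\le(2q/r)P$. Since $Q(J)\le2q$, Lemma 2 yields

$$\mathbb P_P(E_\mu)\ge\tfrac12\bigl(r/(2q)\bigr)^{4j}.$$

The instance $I(\mu,P)$ has $B=0$ and $G=4\mu\le3qM$. On $E_\mu$, its error is at least $\eta T\mu^2/8\ge\eta j^2M^2/(72T)$. ∎

### A.6 Proof of Corollary 2

In case (i), take $M^{1/\theta}=\log(T/\delta)/(8j)$. In case (ii), take $M^p=T\delta^{-1/(4j)}/(16j)$. In both cases $M^2$ is a constant multiple of $TV$. For large enough $C$, the assumption $V\ge C$ therefore gives $M\ge\sigma\sqrt{T/j}$ and makes $M$ exceed any required constant.

In case (i), $r\ge\frac14\exp(-M^{1/\theta})$ for large $M$. The probability in Theorem 2 is then at least $\frac12(8j)^{-4j}\delta\sqrt{T/\delta}$. This exceeds $\delta$ once $M$, and hence $T/\delta$, is large enough.

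In case (ii), $r\ge M^{-p}/4$, so the probability is at least $2^{4j-1}\delta>\delta$.

The bounds on the error and on $G$ follow from Theorem 2 and $M^2\asymp TV$. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 4

We use an induction of the kind introduced for clipped methods by Gorbunov et al. (2020). Let $W$ be the deterministic number in Proposition 1 of Appendix D, and set

$$\rho^2=4\Phi_1+6\gamma^2W^2,\qquad u_t=\frac{w_t}\rho\,\mathbf 1\{\|w_t\|\le\rho\}.$$

Work on the event of that proposition for this sequence $(u_t)$. Clearly $2\Phi_1\le\rho^2$. If $2\Phi_t\le\rho^2$ for all $t\le s$, then $w_t=\rho u_t$ for these $t$. Summing the recursion gives

$$2\Phi_{s+1}\le2\Phi_1+2\gamma\rho W+\gamma^2W^2\le2\Phi_1+\frac{\rho^2}2+3\gamma^2W^2=\rho^2.$$

Hence $\Phi_{T+1}\le2\Phi_1+3\gamma^2W^2$. The claim follows from $W^2\le CTS$. ∎

### B.2 Proof of Corollary 3

For $L^*$, set $\bar k=\sqrt T/\log^\theta T$ in case (i) and $\bar k=k_p$ in case (ii). For $L_q^*$, set $\bar k=k_q$.

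**Upper bounds.** Here constants may depend on $A$. Let $T\ge256A$ and $L\ge\log100$. Consider an algorithm in the relevant supremum that is sub-Gaussian up to $L$, and take $k$ from Theorem 1.

We first show that $k\le C\bar k$, using the guarantees at $\delta=0.01$. For the shape $\pi_q$, Theorem 1 gives $k^2(T/k)^{2/q}\le CT$, that is, $k\le Ck_q$. The same holds with $p$ in place of $q$. For $\omega_\theta$, it gives $k^2\log^{2\theta}(e+T/k)\le CT$. Thus $k\le C\sqrt T$, so $\log(e+T/k)\ge c\log T$, and finally $k\le C\sqrt T/\log^\theta T$.

Next apply Theorem 1 at $\delta=e^{-L}$. In case (i), it gives $k^{2-2\theta}L^{2\theta}\le CTL$, whence

$$L\le C\bigl(T\bar k^{2\theta-2}\bigr)^{1/(2\theta-1)}.$$

In case (ii), it gives

$$e^{2L/(pk)}\le CTL/k\le CTe^{L/(pk)},$$

whence $L\le C\bar k\log T$.

**Lower bounds.** Here constants do not depend on $A$. Apply Theorem 3 with $k=\lceil\bar k\rceil$. Since $k=O(\sqrt T)$, the coefficient of $G^2$ is bounded. When $\bar k=k_q$, (5) also gives $H_k(\pi_q,0.01)=O(1)$. Writing $\ell=\log(1/\delta)\ge1$, it remains to show that $H_k(h,\delta)=O(\ell)$ on the claimed range.

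In case (i), $k^2\log^{2\theta}(e+T/k)=O(T)$. Hence $H_k\le C(\ell+k^{2-2\theta}\ell^{2\theta}/T)$, which is $O(\ell)$ for $\ell\le(Tk^{2\theta-2})^{1/(2\theta-1)}$.

In case (ii) with $\bar k=k_p$, the heavy-tailed term is at most $Ce^{2\ell/(pk)}$. By convexity and $k-1\le k\log k$, we have $e^{2\ell/(pk)}\le1+\ell$ for $\ell\le\frac p2k\log k$.

In case (ii) with $\bar k=k_q$, that term is at most $C(T/k)^{2/p-2/q}e^{2\ell/(pk)}$. This is bounded for $\ell\le(p/q-1)k\log(T/k)$.

The last two ranges both have order $\bar k\log T$. ∎

## C Proofs of Section 6

*Proof of Theorem 4.* The case $k>T$ is handled as in Theorem 3. Otherwise, let $N=T+1$, $\gamma=8\eta$, and $c_t=1-t/N$ for $0\le t\le T$, so that $\eta_t=\gamma c_t$. Write $\Delta_t=f(x_t)-f^*$. Starting from $z_0=x^*$ and $\Gamma_0=0$, define

$$a_t=\frac{c_t^2}{c_{t-1}^2},\qquad z_t=a_tz_{t-1}+(1-a_t)x_t,\qquad \Gamma_t=a_t\Gamma_{t-1}+(1-a_t)\Delta_t.$$

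Convexity of $f$ and of $B_\psi(\cdot,x_t)$ gives

$$f(z_t)-f^*\le\Gamma_t,\qquad \frac{B_\psi(z_t,x_t)}{c_t^2}\le\frac{B_\psi(z_{t-1},x_t)}{c_{t-1}^2}.\tag{8}$$

Since $c_{t-1}-c_t=1/N$, we also have

$$\frac{\Delta_t-\Gamma_t}{c_t}=\beta_t(\Gamma_t-\Gamma_{t-1}),\qquad \beta_t=\frac{a_t}{(1-a_t)c_t}=\frac{N(N-t)}{2(N-t)+1}.\tag{9}$$

The sequence $(\beta_t)$ is decreasing, and $\beta_T=N/3$. Set $\Phi_1=B$ and

$$\Phi_{t+1}=\frac{B_\psi(z_t,x_{t+1})}{c_t^2}+\gamma\beta_t\Gamma_t,\qquad w_t=\frac{x_t-z_t}{c_t}.$$

The vectors $w_t$ are predictable. By strong convexity and (8), $\|w_t\|^2\le2\Phi_t$. Apply (7) with $z=z_t$ and divide by $c_t^2$. Using (8), (9), the monotonicity of $\beta_t$, and $\Gamma_{t-1}\ge0$, we obtain the recursion of Lemma 4.

Finally, $c_T=1/N$, so

$$f(x_{T+1})-f^*\le\Gamma_T+G\|x_{T+1}-z_T\|\le\frac{3\Phi_{T+1}}{\gamma N}+\frac{G\sqrt{2\Phi_{T+1}}}N\le\frac{4\Phi_{T+1}}{\gamma N}+\frac{\gamma G^2}{2N}.$$

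Substituting $\Phi_{T+1}\le2B+C\gamma^2TS$ completes the proof. ∎

## D Concentration Inequalities for Filtered Gradients

Throughout this appendix, Assumptions 2 and 3 hold and $k\le T$. Put $Z_t=\|\xi_t\|_*/\phi$ and $Y_t=h^{-1}(Z_t)$. For any measurable $\chi\ge0$ and any interval $J$, Assumption 3 implies

$$\mathbb E_t\bigl[\chi(Y_t)\mathbf 1\{Y_t\in J\}\bigr]\le2\sup_{u\in J}\chi(u)e^{-u}.\tag{10}$$

Define

$$\ell=\log\frac3\delta,\qquad y=\log\frac{2eT}k+\frac\ell k,\qquad b=h(y),$$

$$v=\max_{0\le u\le y}h(u)^2e^{-u},\qquad R=\sqrt{vT\ell}+kb.$$

Then $\ell,y\ge1$ and $e^{-y}=\frac k{2eT}e^{-\ell/k}$. Condition (3) and $\ell e^{-\ell/k}\le k$ give $vT\ell\le\kappa(T\ell+k^2b^2)$. Since $y\le y_k+\log(6e)$, condition (2) gives $b\le6e\kappa h(y_k)$. Therefore

$$R^2\le CT\,H_k(h,\delta).\tag{11}$$

The first result is proved by the truncated exponential moment method of Fuk and Nagaev.

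**Lemma 5.** *Let $(X_t)$ be adapted, with $|X_t|\le Z_t\mathbf 1\{Y_t\le y\}$. With probability at least $1-\delta/3$,*

$$\max_{s\le T}\sum_{t\le s}(X_t-\mathbb E_tX_t)\le10R.$$

*Proof.* Let $\lambda=\ell/R$, so that $\lambda b\le\ell/k$. We apply the inequality $e^a\le1+a+a^2+e^a\mathbf 1\{a>1\}$ with $a=\lambda X_t$. By (10), $\mathbb E_tX_t^2\le2v$.

The last term of the inequality vanishes unless $\lambda b>1$. In that case, $k<\ell$ and $u_0=h^{-1}(1/\lambda)<y$. The convex function $\lambda h(u)-u$ attains its maximum over $[u_0,y]$ at an endpoint. Also $e^{-u_0}=\lambda^2h(u_0)^2e^{-u_0}\le v\lambda^2$. Hence (10) gives

$$\mathbb E_t\bigl[e^{\lambda X_t}\mathbf 1\{\lambda X_t>1\}\bigr]\le2e^{1-u_0}+2e^{\lambda b-y}\le2ev\lambda^2+\frac\ell T.$$

In either case,

$$\mathbb E_te^{\lambda X_t}\le\exp\bigl(\lambda\mathbb E_tX_t+8v\lambda^2+\ell/T\bigr).$$

Apply the maximal inequality to the resulting nonnegative supermartingale. With probability at least $1-e^{-\ell}$, all centered partial sums are at most $8v\lambda T+2\ell/\lambda\le10R$. ∎

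**Proposition 1.** *Let $W=(\sqrt T+5k)G+(15+\kappa)\phi R$. Then $W^2\le CTS$. For any predictable $(u_t)$ with $\|u_t\|\le1$, with probability at least $1-\delta$,*

$$\max_{s\le T}\sum_{t\le s}\langle g_t-\tilde g_t,u_t\rangle\le W\qquad\text{and}\qquad\sum_{t\le T}\|\tilde g_t\|_*^2\le W^2.$$

*Proof.* The bound on $W^2$ follows from (11). Call a step *large* if $Y_t>y$. Define $\xi_t'=\xi_t\mathbf 1\{Y_t\le y\}$, and define $e_t$ by

$$\tilde g_t=g_t-\xi'_t+e_t.$$

Each step is large with conditional probability at most $2e^{-y}$. The probability of at least $k$ large steps is therefore at most

$$\binom Tk(2e^{-y})^k\le\Bigl(\frac{2eT}ke^{-y}\Bigr)^k=\frac\delta3.$$

Suppose that there are fewer than $k$ large steps, and put $\Lambda=G+\phi b$. Every other step has $\|\hat g_t\|_*\le\Lambda$. When a gradient is kept, at least one of the $k$ indices in the filter's test is not large. Thus $\|\tilde g_t\|_*\le2\Lambda$ for every $t$, and each large step has $\|e_t\|_*\le3\Lambda$.

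At the other steps, $e_t=0$ if the gradient is kept and $e_t=-\hat g_t$ if it is discarded. For each integer $i\ge0$, only the first $k-1$ gradients with norm in $(2^{-i-1}\Lambda,2^{-i}\Lambda]$ can be discarded. Consequently,

$$\sum_{t\le T}\|e_t\|_*\le3k\Lambda+k\Lambda\sum_{i\ge0}2^{-i}=5k\Lambda\le5(kG+\phi R).\tag{12}$$

Next take $X_t=\langle\xi'_t,u_t\rangle/\phi$. Since $\mathbb E_t\xi_t=0$, (10) and (2) give

$$|\mathbb E_tX_t|\le\mathbb E_t\bigl[Z_t\mathbf 1\{Y_t>y\}\bigr]\le2\kappa be^{-y}\le\kappa R/T.$$

By Lemma 5, with probability at least $1-\delta/3$,

$$\max_{s\le T}\sum_{t\le s}\langle\xi_t',u_t\rangle\le(10+\kappa)\phi R.\tag{13}$$

Finally, take $X_t=Z_t^2\mathbf 1\{Y_t\le y\}/R$. Lemma 5 applies because $b\le R$, and $\sum_t\mathbb E_tX_t\le2vT/R\le2R$. So, with probability at least $1-\delta/3$,

$$\sum_{t\le T}\|\xi'_t\|_*^2\le12\phi^2R^2.\tag{14}$$

By a union bound, (12)–(14) hold together with probability at least $1-\delta$. The first claim follows from (12), (13), and $g_t-\tilde g_t=\xi_t'-e_t$. The second follows from Minkowski's inequality:

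$$\Bigl(\sum_{t\le T}\|\tilde g_t\|_*^2\Bigr)^{1/2}\le G\sqrt T+\sqrt{12}\,\phi R+5(kG+\phi R)\le W.\qquad∎$$
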